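# Router First: Exact Specialization of Two-Expert MoEs without Joint Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Farhat et al. show that a top-1 mixture of linear experts (MoE) keeps a constant loss if one trains the experts and then the router, and they conclude that joint training is necessary. We ask what the same two phases achieve when they are reversed or repeated. We answer this for two experts, in their Gaussian model and from random initialization.

Let $c\in(-1,1)$ be the correlation between the teacher's gate and the difference of its experts. If the router is trained first, the loss becomes exactly zero after finitely many rounds, with probability tending to one as the dimension $d$ grows. The number of rounds is two for a typical teacher and is bounded when $|c|<1/\sqrt3$. It is an explicit multiple of $\log d$, up to $O(1)$, when $|c|\ge1/\sqrt3$.

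The order matters. For $c=0$, training the experts first succeeds with limiting probability $\frac2\pi\arctan\frac\pi2\approx0.64$. Otherwise it stops at a point where the router and the experts have exchanged roles. Such a point is a spurious local minimum for every $c$, and for typical teachers it traps joint gradient flow with probability bounded away from zero.

> **Paper Meta-Analysis Card**
>
> **Research genesis:** The known lower bound for disjoint training considers two phases in one order.
>
> **Thought process:** A large loss after a router phase does not show that the router is wrong.
>
> **Methodology:** We classify the optimal routers for arbitrary frozen experts and find a cone that training cannot leave.
>
> **What remains open:** Three or more experts, and finite samples.
>
> **Theoretical implications:** In this model, joint training is neither necessary nor sufficient for specialization.

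## 1 Introduction

An MoE divides a prediction problem among experts by means of a learned router [2, 3]. Each part is useful only if the other is, which suggests training them together. Farhat et al. [1] support this view with a lower bound for top-1 routing, linear experts and Gaussian inputs. They fit the experts under a random router, then fit the router to those experts, and show that the loss remains of constant order. This leaves a question: *how many separate training phases does specialization take, and does it matter which part goes first?*

Existing guarantees change the objective or the model. Makkuva et al. separate the gate from the experts using moments [4] or specially designed losses [5]. Kawata et al. [6] analyze staged training on clustered inputs. Joint training is known to succeed with surplus experts, for sigmoid routers with cubic Hermite experts [7] and for linear experts on separated clusters [8]. Closest to our setting, Rastegar [9] computes a local symmetry-breaking direction for a two-expert Gaussian teacher. His landscape theorem assumes that the hard-routing loss has favorable geometry.

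Convergence from random initialization is also known for EM in two-component mixed regression [10] and for alternating minimization in phase retrieval [11]. Neither problem has a separate gate to learn. Phase retrieval is the endpoint $|c|=1$ of our model, which we exclude.

**Main question and our contributions.** We keep the model, the loss and the exact training phases of [1], with two experts and no over-parameterization.

- Repeating the two phases, router first, recovers every teacher with $|c|<1$ exactly. The number of rounds has a phase transition at $|c|=1/\sqrt3$ (Theorem 1).
- For $c=0$, the procedure that fails in [1] already returns the exact teacher router about 64% of the time. In the remaining cases no number of further phases helps (Theorem 2).
- Joint gradient flow fails with constant probability on teachers that two disjoint rounds recover (Theorem 3).

## 2 Background

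**Notation.** For a unit vector $a$, we write $z_a=z^\top a$. The symbols $O_P$ and $o_P$ refer to the random initialization as $d\to\infty$. We assume $d\ge4$.

**Problem formulation.** The teacher consists of orthonormal pairs $(v_1^\star,v_2^\star)$ and $(w_1^\star,w_2^\star)$. An input $x\sim\mathcal N(0,I_d)$ has label $y=x^\top w_j^\star$, where $j$ maximizes $x^\top v_j^\star$. The student $f$ has the same form, with parameters $v_1\ne v_2$ and $w_1,w_2$. The loss is $\mathcal L=\frac12\mathbb E(f(x)-y)^2$. The different input scale in [1] only rescales $\mathcal L$.

Put
$$v=\frac{v_1^\star-v_2^\star}{\sqrt2},\qquad \delta=\frac{w_1^\star-w_2^\star}{\sqrt2},\qquad c=v^\top\delta,\qquad s=\sqrt{1-c^2},\qquad \tau=\arcsin c .$$
If the two pairs are independent and uniformly random, then $c$ is of order $d^{-1/2}$. We call teachers with $c=O(d^{-1/2})$ *typical*.

The student depends only on
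$$u=\frac{v_1-v_2}{\|v_1-v_2\|},\qquad \bar w=\frac{w_1+w_2}2,\qquad w=\frac{\pi}{2\sqrt2}(w_1-w_2).$$
Define
$$W(u)=\frac\pi2\,\mathbb E\big[\operatorname{sgn}(u^\top x)\operatorname{sgn}(v^\top x)\,(\delta^\top x)\,x\big],\qquad G(u)=\|W(u)\|^2 .$$
The odd and even parts of $f-y$ are orthogonal. With $\bar w^\star=(w_1^\star+w_2^\star)/2$, this gives
$$\mathcal L=\frac12\|\bar w-\bar w^\star\|^2+\frac{\|w-W(u)\|^2}{\pi^2}+\frac14-\frac{G(u)}{\pi^2}.\tag{1}$$

As in [1], a phase minimizes $\mathcal L$ exactly over one block of parameters.

- An **expert phase** sets $\bar w=\bar w^\star$ and $w=W(u)$.
- A **router phase** picks a *best response* to $w$, meaning a unit vector $u$ that maximizes $\Phi_w(u)=w^\top W(u)$. Ties may be broken arbitrarily.

A **round** is a router phase followed by an expert phase. Initially $v_j\sim\mathcal N(0,\sigma_r^2I_d/d)$ and $w_j\sim\mathcal N(0,\sigma_e^2I_d/d)$, independently, for fixed $\sigma_r,\sigma_e>0$.

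## 3 The Sufficiency of Disjoint Router-Expert Training

Let $T$ be the first round after which $\mathcal L=0$.

**Theorem 1 (router first).** *Fix $c\in(-1,1)$ and let $d\to\infty$.*

1. *If $|c|<1/\sqrt3$, there is a constant $T_0(c)$ such that $\Pr(T\le T_0(c))\to1$.*
2. *If $|c|\ge1/\sqrt3$, then*
$$T=\frac{\log d}{2\log\lambda}+O_P(1),\qquad \lambda=\frac{3+\sqrt{4/c^2-3}}2 .$$
3. *If instead $c=c_d\to0$, then $\Pr(T=2)\to1$.*

*For fixed $c\neq0$, parts 1 and 2 also hold if an expert phase precedes the first round.*

The obstacle to success is the **swap**, by which we mean either of the points
$$u=\pm\delta,\qquad w=\pm(\tau\delta+sv),\qquad \bar w=\bar w^\star .$$
For $c=0$ it fits $\operatorname{sgn}(v^\top x)\,\delta^\top x$ by $\frac2\pi\operatorname{sgn}(\delta^\top x)\,v^\top x$, and its loss is $\frac14-\frac1{\pi^2}>\frac17$.

**Theorem 2 (experts first).** *Let $c=0$, and run an expert phase followed by a router phase. With probability tending to $\frac2\pi\arctan\frac\pi2$, the router is exactly $\pm v$, and one more expert phase gives $\mathcal L=0$. With probability tending to $1-\frac2\pi\arctan\frac\pi2$, it is exactly $\pm\delta$. In that case the next expert phase reaches the swap, and no later phase leaves it.*

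**Theorem 3 (joint training).**

1. *For every $|c|<1$, the swap is a strict local minimum of $\mathcal L$ in the variables $(u,w,\bar w)$, with positive loss.*
2. *Let $|c|\le K_0/\sqrt d$ for a fixed $K_0$. Run gradient flow on $(v_1,v_2,w_1,w_2)$ with any fixed positive learning rates for the router and the experts. There is $p_0>0$ such that, for all large $d$, with probability at least $p_0$ the loss exceeds $1/7$ at all times.*

**Remarks:** These results are consistent with the lower bound of [1]. After its two phases the loss is large, but the router may already be exact.

For $c=0$, four phases is the minimum for success with probability tending to one. Starting with the experts is ruled out by Theorem 2. Starting with the router, the experts are still wrong after the first round.

Theorem 3 also shows that a benign-landscape hypothesis like that of [9] cannot hold globally in this model.

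## 4 Overview of the Analysis

**Why random experts help.** Take $c=0$ and a unit vector $w$ orthogonal to $v$ and $\delta$. These experts know nothing about the teacher. Nevertheless, one best response is $v/\sqrt2-\delta/2+w/2$, which is only $45^\circ$ from the true gate. A jump of constant size occurs exactly when $|c|<1/\sqrt3$. Otherwise the best response is $w$ itself, and an initial overlap of order $d^{-1/2}$ must grow by a factor $\lambda$ per round.

**Why training finishes.** A round maximizes a linear function over the image of $W$, so $\|w\|$ cannot decrease after the first round. This is the monotonicity behind the generalized power method [13]. We show that only the teacher and the swap can stop the increase once training has left its starting region. The loss has a kink at the teacher's router, which makes termination exact.

**Why the swap is avoided.** For $|c|\ge0.475$, a router phase escapes the swap. For $|c|\le0.475$, a reflection argument shows that the cone $|w_v|<|w_\delta|$ is invariant, and $\pm\delta$ is never a best response inside it. The first round lands in this cone.

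## 5 Broader impacts and limitations

The results suggest testing a short router-only stage at the start of MoE training. They do not establish its value in practice.

- *Two experts.* This suffices to settle whether joint training is always needed in the model of [1]. We prove nothing for more experts.
- *Exact population phases.* As in [1], a router phase is a global minimization. We count phases and make no claim about samples or running time.
- *An unspecified constant.* We show that $p_0$ is positive and independent of $d$, but do not compute it.

## 6 Conclusions

For two linear experts, the failure of disjoint training comes from stopping early and, when $c=0$, from starting with the experts. Starting with the router gives exact recovery for every $|c|<1$. For typical teachers it takes two rounds, while joint gradient flow can be trapped forever.

## References

[1] Y. Farhat et al. Learning to specialize: Joint gating-expert training for adaptive MoEs in decentralized settings. arXiv:2306.08586.

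[2] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[3] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. ICLR, 2017.

[4] A. Makkuva, P. Viswanath, S. Kannan, S. Oh. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. ICML, 2019.

[5] A. Makkuva, S. Oh, S. Kannan, P. Viswanath. Learning in gated neural networks. arXiv:1906.02777.

[6] R. Kawata et al. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. ICML, 2025.

[7] F. Liao, A. Kyrillidis. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

[8] A. Candocia, A. Varma, M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.

[9] R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124.

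[10] J. Kwon, W. Qian, C. Caramanis, Y. Chen, D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. COLT, 2019.

[11] K. Chandrasekher, A. Pananjady, C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859.

[12] P. Hand, O. Leong, V. Voroninski. Phase retrieval under a generative prior. NeurIPS, 2018.

[13] M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 2010.

## Appendix A. Missing Proofs from Section 3

### A.1 Analysis of a Single Phase

For a unit vector $u\ne\pm v$, write
$$u=Sv+Ce,\qquad n=Cv-Se,\qquad S=\sin t,\quad C=\cos t,\quad |t|<\pi/2,$$
where $e\perp v$ is a unit vector. Put
$$b=\delta_u,\qquad q=\delta_n,\qquad p=\delta_e,\qquad \mu=w_u,\qquad \nu=w_n .$$
Then
$$c=bS+qC,\quad p=bC-qS,\quad b=cS+pC,\quad q=cC-pS,\quad w_v=S\mu+C\nu .$$
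The subscript $\perp$ denotes the component orthogonal to both $u$ and $n$. Let $H(w)=\max_u\Phi_w(u)$.

We use two sign symmetries.

- Replacing $(u,w)$ by $(-u,-w)$ negates $t$, $b$ and $W$, and fixes $q$.
- Replacing $(\delta,w)$ by $(-\delta,-w)$ negates $b,q,c,w_v,W_v$, and fixes $t,w_\delta,W_\delta,\Phi$.

Orthogonal maps fixing $v$ and $\delta$ commute with both phases, and they move any pair $(u,w)$ into a fixed four-dimensional space. Constants obtained by compactness are therefore independent of $d$. In particular, since $W$ is continuous, best responses to $w$ approach the set of best responses to $w^0$ as $w\to w^0$, uniformly in $d$. The same holds if $c$ also varies.

**Lemma 1.** *We have $W(v)=\frac\pi2\delta$ and $W(\delta)=\tau\delta+sv$. For $u\neq\pm v$,*
$$W(u)=t\delta+pv+qu,\qquad \Phi_w(u)=tw_\delta+C(c\mu+p\nu).\tag{2}$$
*If $\psi$ is the angle by which $e$ is rotated toward a unit vector $k\perp u,n$, then*
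$$\partial_tW=2qn+\delta_\perp,\qquad \partial_\psi W=C(\delta_kn+qk).\tag{3}$$
*Moreover, $H(w)>0$ for all $w\ne0$.*

*Proof.* In the $(v,e)$-plane, the two signs differ for polar angles in $(\pi/2,\pi-t)$ modulo $\pi$. Integrating gives the standard identity (see [12])
$$\tfrac\pi2\,\mathbb E[\operatorname{sgn}(u^\top x)\operatorname{sgn}(v^\top x)xx^\top]=tI+ve^\top+un^\top,$$
and hence (2). Equation (3) follows from $\partial_tu=n$, $\partial_tn=-u$, $\partial_\psi e=k$, $\partial_\psi u=Ck$ and $\partial_\psi n=-Sk$.

The vectors $W(v)$ and $W(\delta)$ span the plane of $v$ and $\delta$. Modulo this plane $W(u)=qu$, and $q\ne0$ for a dense set of $u$. So the values of the odd map $W$ span $\mathbb R^d$, which gives $H(w)>0$. ∎

We record the components of $W(u)$:
$$W_v=tc+bC,\quad W_\delta=t+pc+qb,\quad W_u=tb+cC,\quad W_n=(t-SC)q+bC^2,\quad W_\perp=t\delta_\perp.\tag{4}$$

**Lemma 2.** *Let $u\notin\{\pm v,\pm\delta\}$ be a best response to $w\ne0$, and put $D=q\mu+b\nu$. Then $D>0$, $q\ne0$, and*
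$$qw_\perp=-\nu\delta_\perp,\qquad w_\delta=b\mu-q\nu,\qquad \|w\|^2=\mu^2+3\nu^2,\qquad H(w)=(t+SC)w_\delta+C^2D .$$
*Also $b^2+3q^2\ge1$, with equality if $\nu\ne0$.*

*Proof.* By (3), criticality means
$$2q\nu+\delta_\perp^\top w_\perp=0,\qquad qw_\perp+\nu\delta_\perp=0 .$$
The first equation gives the formula for $w_\delta$, and then (2) gives the formula for $H$. We know that $H(w)>0$, that $H(w)\ge\frac\pi2|w_\delta|$, and that $|t+SC|<\frac\pi2$. Hence $D>0$.

If $q=0$, then $D>0$ forces $\nu\ne0$. Then $\delta_\perp=0$ and $u=\pm\delta$, which was excluded. So $q\neq0$.

If $\nu\neq0$, the two equations give $\|\delta_\perp\|^2=2q^2$ and $\|w_\perp\|^2=2\nu^2$. If $\nu=0$, then $w=\mu u$, and the Hessian of $\Phi_w$ in $(t,\psi)$ is
$$-\mu\begin{pmatrix}2q&C\delta_k\\C\delta_k&C^2q\end{pmatrix}.$$
Its determinant is nonnegative for every $k$, so $\|\delta_\perp\|^2\le2q^2$. Finally, $\|\delta_\perp\|^2=1-b^2-q^2$. ∎

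**Lemma 3.** *Let $w^0=X\delta+Yv$. If $v$ is the unique best response to $w^0$ and $X>0$, then $v$ is the unique best response to all nearby $w$. The same holds for $\delta$ in place of $v$, with $Y>0$ in place of $X>0$.*

*Proof.* As $w\to w^0$ and $u\to v$ with $u\neq v$, equation (3) gives
$$\partial_t\Phi_w=w_\delta-b\mu+q\nu=X(s^2+q^2)+o(1)>0 .$$
So such a $u$ is not critical. As $w\to w^0$ and $u\to\delta$, we have $w_\perp\to0$ and $\nu\to Ys>0$. For a best response $u\neq\delta$, this contradicts $\|w_\perp\|^2=2\nu^2$. ∎

Say that $u$ lies **on the arc** if, after applying the sign symmetries,
$$t>0,\qquad q>0,\qquad b^2+3q^2=1,\qquad |b|C\le qS.\tag{5}$$

**Lemma 4.** *Let $c\ge0$, and let $z\perp v,\delta$ be a unit vector. If $c\ge1/\sqrt3$, the unique best response to $z$ is $z$. If $c<1/\sqrt3$, let $r>c$ solve $2r^2+cr=1$. Then, up to the sign symmetries, every best response has*
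$$t=\tfrac12\arccos(c/r),\qquad q=rC,\qquad b=-rS .$$
*These routers lie on the arc, and $G$ takes a common value $g_1>c^2$ on them.*

*Proof.* For a general $u\neq\pm v$, put $r=\sqrt{c^2+p^2}\in[c,1]$. We have
$$\Phi_z(u)=qC\,z_e,\qquad |z_e|\le\frac{\sqrt{1-r^2}}s,\qquad 2qC=c+c\cos2t-p\sin2t .$$
Therefore $\Phi_z(u)\le(c+r)\sqrt{1-r^2}/(2s)$, and this bound is attained for each $r$. Equality requires $(c,-p)=r(\cos2t,\sin2t)$, up to the second symmetry when $c=0$. This gives $q=rC$ and $b=-rS$.

The derivative of the bound has the sign of $1-cr-2r^2$. If $c\ge1/\sqrt3$, the maximum is at $r=c$, which forces $u=z$. Otherwise it is at the stated root, and it exceeds the value $c$ taken at $r=c$. At that root, $b^2+3q^2=r^2(2+\cos2t)=1$. Finally, $G$ depends only on $(t,b,q)$, and $G(u)\ge\Phi_z(u)^2>c^2$. ∎

### A.2 Analysis of the Stalled Routers

Call $u$ **stalled** if $W(u)\ne0$ and $u$ is a best response to $W(u)$.

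**Lemma 5.** *If $|c|\ge1/\sqrt3$, every stalled $u\notin\{\pm v,\pm\delta\}$ has $G(u)\le c^2$. If $|c|<1/\sqrt3$, there is $g_0<g_1$ such that every such $u$ has $G(u)\le g_0$. If $|c|\ge0.475$, then $\pm\delta$ is not stalled.*

*Proof.* Apply Lemma 2 with $w=W(u)$, and arrange that $t\ge0$ and $q>0$.

Suppose $\nu=0$. Then $w=\mu u$, and $D>0$ gives $\mu>0$. By (4), $b\le0$, so $\mu=tb+cC\le cC$. Hence $G(u)\le c^2$.

Suppose $\nu\ne0$. Then $\delta_\perp\neq0$, so Lemma 2 and (4) give $\nu=-tq$ and $D=qcC$. Thus $t>0$, $c>0$, and
$$B:=\frac{2t-SC}{C^2}+\frac bq=0 .$$
In particular $b<0$ and $c<q<1/\sqrt3$. So $(t,b)$ lies on the curve
$$bS+qC=c,\qquad q=\sqrt{(1-b^2)/3},\qquad b\le0\le t .$$
In this quadrant $bS+qC$ increases with $b$ and decreases with $t$. The curve is therefore the graph of an increasing function $b(t)$ on $[0,\arccos(\sqrt3c)]$, and $B$ increases strictly along it.

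Take $k=\delta_\perp/\|\delta_\perp\|$, so that $\delta_k=\sqrt2q$ and $db=q\,dt+\sqrt2qC\,d\psi$. By (3) and (4), along the curve,
$$dW=(n+k/\sqrt2)(q\,dt+db),\qquad dG=2qC^2B\,(q\,dt+db).$$
So the zero of $B$ is the unique minimizer of $G$ on the curve. The point of Lemma 4 lies on the same curve and has $B=2(t-SC)/C^2>0$. The minimum is therefore strictly below $g_1$. This proves the first two claims.

For the last claim, take $c\ge0$, $\alpha=\arccos c$ and $w=W(\delta)$. Then
$$\Phi_w(v)-\Phi_w(\delta)=\tau(\alpha-sc)-s(s-\alpha c).$$
This is positive exactly when
$$\frac\tau s>\frac{s-\alpha c}{\alpha-sc}=\frac{\int_0^\alpha a\sin a\,da}{\int_0^\alpha2\sin^2a\,da}.$$
The left side increases with $c$. The right side decreases with $c$, because $a/\sin a$ is increasing. At $c=0.475$, the left side exceeds $0.562$ and the right side is below $0.561$. ∎

### A.3 Analysis of the Invariant Cone

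**Lemma 6.** *If $|c|\le0.475$ and $u$ lies on the arc, then $|W_v|<|W_\delta|$.*

*Proof.* Under (5), we have $-2qS\le p\le0$, $q<0.578$ and $t>S$. By (4),
$$W_\delta-W_v=(1-c)(t-qS)-p(1-c-qC)\ge0.22S-0.07S>0,$$
$$W_\delta+W_v=(1+c)(t+qS)+p(1+c+qC)\ge S\big[(1+c)(t/S-q)-2q^2C\big].$$
If $C\le1/3$, then $t/S>1.3$, and the bracket exceeds $0.525\cdot0.72-2/9>0$.

If $C\ge1/3$, use $c=bS+qC$ and $3q^2=1-b^2$. The bracket exceeds
$$(1+c)(1-q)-2q^2C=Cb^2+S(1-q)b+(1-q)(1-C).$$
As a quadratic in $b$, this has discriminant $(1-q)(1-C)[(1-q)(1+C)-4C]\le0$. It is therefore nonnegative. ∎

**Lemma 7.** *Let $|c|\le0.475$, $w_\delta\neq0$ and $|w_v|\le|w_\delta|$. Then every best response to $w$ is $\pm v$ or lies on the arc. In particular, it satisfies $|W_v|<|W_\delta|$.*

*Proof.* Normalize $w_\delta=1$. Since $|\Phi_w(\pm\delta)|\le|\tau|+s<\pi/2=\Phi_w(v)$, a best response is never $\pm\delta$. Let $u\ne\pm v$ be a best response. Apply Lemma 2, and arrange that $q>0$.

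*Step 1: angles.* Write $q+ib=r\exp(i\zeta)$, with $|\zeta|<\pi/2$ and $1/\sqrt3\le r\le1$. Write $\mu+i\nu=\rho\exp(i\gamma)$. Since $(q+ib)(\mu-i\nu)=D+i$, we can choose $\gamma$ so that
$$\beta:=\zeta-\gamma\in(0,\pi/2),\qquad \cot\beta=D,\qquad r\rho\sin\beta=1 .$$
Put $\theta=\pi/2-t$. The inequality $H(w)\ge\pi/2$ reads
$$\cot\beta\ge\frac{\theta-SC}{C^2}.\tag{6}$$
Since $\theta\ge C$, the right side is at least $(1-S)/C=\tan(\theta/2)$. Hence $2\beta\le\pi/2+t$.

Let $\chi=t+\gamma=t+\zeta-\beta$. The preceding bounds give $|\chi|<\pi-\beta$. Also $w_v=\rho\sin\chi$ and $w_e=\rho\cos\chi$, so $|w_v|\le1$ implies $|\sin\chi|\le\sin\beta$. Therefore
$$|\chi|\le\beta,\qquad\text{and so}\qquad \zeta\ge-t.\tag{7}$$

*Step 2: $\gamma\le0$.* Suppose $\gamma>0$. Then $\gamma<\zeta<\pi/2$. Put $\tilde w=w-w_vv$, which is nonzero because $w_e>0$. Decompose $e=e_0+e_1$ with $e_0\parallel\tilde w$ and $e_1\perp\tilde w$, and let $\omega=\|e_1\|$. Define
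$$t'=t+2\gamma,\qquad u'=\sin t'\,v+\cos t'\,(e_0-e_1).$$
By (7), $t<t'=\chi+\gamma\le\zeta<\pi/2$, so (2) applies to $u'$. At $u'$ the pair $(\mu,\nu)$ becomes $(\mu,-\nu)$. Using $(\delta^\top e_0)w_e=(1-\omega^2)(1-cw_v)$, we obtain
$$\frac{\Phi_w(u')-\Phi_w(u)}2=\gamma-\sin\gamma\Big[\big(1-(1-cw_v)\omega^2\big)\cos\gamma+(\delta^\top e_1)w_v\sin\gamma\Big].$$
We have $|w_v|\le1$ and $|\delta^\top e_1|\le s\omega$. By Cauchy–Schwarz, the bracket is at most
$$\sqrt{\big(1-(1-|c|)\omega^2\big)^2+s^2\omega^2}=\sqrt{1-(1-|c|)^2\omega^2(1-\omega^2)}\le1 .$$
Thus $\Phi_w(u')>\Phi_w(u)$, a contradiction. So $\gamma\le0$, that is, $\zeta\le\beta$.

*Step 3: $\zeta<t$.* Suppose not, so that $|t|\le\zeta\le\beta$.

If $t\ge0$, then (6) gives
$$\tan(\beta-t)=\frac{C-DS}{DC+S}\le\frac1\theta-\cot\theta\le\frac2\pi,$$
because $1/\theta-\cot\theta$ is increasing. Hence
$$c=r\cos(\zeta-t)\ge\frac{\pi}{\sqrt{3(\pi^2+4)}}>0.487,$$
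a contradiction.

If $t<0$, put $a=|S|$. By (7) and Step 2, $-\pi/2<\gamma\le0$, so $\mu>0\ge\nu$. The condition $|w_v|\le w_\delta$ becomes $\mu a+|\nu|C\le\mu b+|\nu|q$. Since $q\le\cos\zeta\le C$, it follows that $a\le b$. Next, $q/b=\cot\zeta\ge\cot\beta$ and (6) give $cC\ge\theta b$. Thus
$$\sin|t|=a\le b\le\frac{0.475\cos t}{\pi/2+|t|},\tag{8}$$
which forces $|t|<0.255$. On the other hand, $b^2+3q^2\ge1$ and $0<qC=c+ab$ imply
$$(1-a^2)(1-b^2)\le3(0.475+ab)^2.\tag{9}$$
The bounds from (8) contradict (9) on each of three intervals:

| Range of $-t$ | $a\le$ | $b\le$ | Left side of (9) | Right side of (9) |
|---|---|---|---|---|
| $(0,\,0.2]$ | $0.2$ | $0.303$ | $>0.871$ | $<0.861$ |
| $[0.2,\,0.24]$ | $0.24$ | $0.263$ | $>0.877$ | $<0.869$ |
| $[0.24,\,0.255]$ | $0.253$ | $0.255$ | $>0.875$ | $<0.874$ |

*Step 4: conclusion.* We now have $-t\le\zeta<t$, so $t>0$ and $|b|C\le qS$. If $\gamma=0$, then (7) would give $t\le\beta=\zeta$. Hence $-\pi<\gamma<0$ and $\nu\ne0$. Lemma 2 then gives $b^2+3q^2=1$, so $u$ lies on the arc. The last claim follows from Lemma 6 and $W(\pm v)=\pm\frac\pi2\delta$. ∎

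### A.4 Proofs of the Theorems

**Proof of Theorem 1.** By symmetry, take $c\ge0$. Let $w^{(j)}$ be the value of $w$ after round $j$.

*Finishing in boundedly many rounds.* Let $g>0$ be such that every stalled router with $G\ge g$ is $\pm v$ or $\pm\delta$. Suppose that some round ends with $\|w\|^2\ge g$. If $c\le0.475$, suppose also that it ends with $|w_v|<|w_\delta|$. We claim that $\mathcal L=0$ after a number of further rounds bounded in terms of $c$ and $g$.

For $j\ge1$,
$$\|w^{(j+1)}\|\ge\frac{H(w^{(j)})}{\|w^{(j)}\|}\ge\|w^{(j)}\|,\tag{10}$$
and the second inequality is strict unless the current router is stalled. Let $\mathcal K$ be the compact set $\{W(u):G(u)\ge g\}$, intersected with $\{|w_v|\le|w_\delta|\}$ if $c\le0.475$. By (10) and Lemma 7, all later iterates lie in $\mathcal K$.

The routers $\pm\delta$ cannot be stalled with $W(\pm\delta)\in\mathcal K$. This follows from Lemma 5 if $c\ge0.475$, and from Lemma 7 otherwise. So $H(w)=\|w\|^2$ on $\mathcal K$ only at $\pm\frac\pi2\delta$.

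By the definition of $W$, the unique best response to $\delta$ is $v$. Lemma 3 therefore gives open neighborhoods of $\pm\frac\pi2\delta$ from which one round yields $\mathcal L=0$. On the rest of $\mathcal K$, compactness shows that each round increases $\|w\|$ by at least a fixed positive amount. Since $\|W\|\le\pi/2$ by (1), the claim follows.

*Part 1.* The initial direction $w/\|w\|$ is within $o_P(1)$ of a unit vector orthogonal to $v$ and $\delta$. So the first router is within $o_P(1)$ of one described in Lemma 4. Choose $g\in(\max\{g_0,0\},g_1)$. By Lemmas 4, 5 and 6, the claim applies after one round, with probability tending to one.

*Part 3.* For $c=0$, Lemma 4 gives $t=\pi/4$ and $q=-b=1/2$. Then $W_\delta=(\pi-1)/4$ and $G=W_\delta^2+3/16$. So when $c_d\to0$, with probability tending to one, the first round ends with positive loss, with $|w_v|<|w_\delta|$, and with $w_\delta^2>\frac12\|w\|^2$.

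If the second router is not $\pm v$, it lies on the arc by Lemma 7. There $|b|S\le qC+|c|$ and $|b|C\le qS$. Hence $|b|\le q+|c|$, and so $b^2\le\frac14+o(1)$. Lemma 2 and Cauchy–Schwarz now give
$$w_\delta^2\le\Big(b^2+\frac{q^2}3\Big)\|w\|^2=\frac{1+8b^2}9\|w\|^2\le\Big(\frac13+o(1)\Big)\|w\|^2 ,$$
a contradiction. Hence $T=2$.

*Part 2.* Put $\xi=(w_v,w_\delta)^\top/\|w\|$, and let $\xi'$ be its value one round later. We first show that, for small $\xi$,
$$\xi'=A\xi+O(\|\xi\|^2),\qquad A=\begin{pmatrix}1&1/c\\s^2/c&2\end{pmatrix}.\tag{11}$$
Normalize $\|w\|=1$. By Lemma 4, every best response is close to $w$. So $t$ and $b$ are small, $\mu$ is near $1$, and $q=c+O(t^2+b^2)$. Expanding (4) gives
$$\xi'=A(t,b)^\top+O(t^2+b^2).\tag{12}$$
If $\nu=0$, then $u=w$ and $\xi=(S,b)^\top$, which proves (11).

If $\nu\ne0$, then $b^2+3q^2=1$. For small enough $\xi$ this is possible only when $c=1/\sqrt3$. In that case $bS=c-qC\ge0$, and Lemma 2 gives
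$$w_v/C+w_\delta/q=\mu(\tan t+b/q).$$
Since $tb\ge0$, the quantities $t$, $b$ and $\nu$ are all $O(\|\xi\|)$, and $t+b/c=\xi_1+\xi_2/c+O(\|\xi\|^2)$. For this value of $c$, both rows of $A$ are multiples of $(1,1/c)$. So (12) again gives (11).

The eigenvalues of $A$ are $\lambda\in(2,3]$ and $3-\lambda\in[0,1)$. Let $\xi^+$ and $\xi^-$ be the corresponding coordinates of $\xi$, and put $R=|\xi^-/\xi^+|$. Initially, $\sqrt d\,\xi$ converges in law to a nondegenerate Gaussian. So, outside an event of arbitrarily small probability, there is a constant $K$ such that initially $K^{-1}\le\sqrt d\,|\xi^+|\le K$ and $R\le K$.

Fix a small $\varepsilon>0$, depending on $c$ and $K$. While $|\xi^+|\le\varepsilon$, induction using (11) gives $R\le K$ and
$$|\xi'^{+}|=\lambda|\xi^+|\big(1+O(|\xi^+|)\big),\qquad R'\le\tfrac23R+O(\varepsilon).$$
The values $|\xi^+|$ grow geometrically, so the product of the error factors is bounded above and below. Hence $|\xi^+|$ first exceeds $\varepsilon$ after $\frac{\log d}{2\log\lambda}+O(1)$ rounds. Up to that round $w$ is not parallel to $\delta$, so $\mathcal L>0$. At that round $\|\xi\|=\Theta(\varepsilon)$ and $R=O(\varepsilon)+o(1)$.

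Now test the router $u=w/\|w\|$. By (4),
$$\frac{H(w)}{\|w\|}\ge c+\xi_1\xi_2-\frac c2\xi_1^2+O(\|\xi\|^4).$$
On the leading eigenvector $(1,c(\lambda-1))$, the quadratic term equals $c(\lambda-\frac32)>0$. So the next round ends with $\|w\|\ge c+\Omega(\varepsilon^2)$. Lemma 5 and the finishing claim complete part 2.

Finally, suppose that $c\neq0$ and an expert phase comes first. Expansion (12), applied to the random initial router, gives $\xi=O_P(d^{-1/2})$. When $c\ge1/\sqrt3$, it also gives $\sqrt d\,\xi^+$ a nondegenerate Gaussian limit. These are the only properties of the initialization used in parts 1 and 2. ∎

**Proof of Theorem 2.** For $c=0$ we have $W=t\delta+bn$, $W_v=pC^2$ and $W_\delta=t-p^2SC$. We claim that
$$|W_v|+\tfrac2\pi|W_\delta|\le1,\qquad\text{with equality only for }u\in\{\pm v,\pm\delta\}.\tag{13}$$
Assume $0\le t<\pi/2$, so that $W_\delta\ge0$.

If $\tan t\le\pi/4$, the left side increases with $|p|\in[0,1]$. Since $t-SC=\int_0^t2\sin^2a\,da\le S^2\tan t$, it is at most $1-S^2/2$. Equality in (13) then needs $t=0$ and $|p|=1$, that is, $u=\pm\delta$.

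If $\tan t>\pi/4$, the left side is at most
$$\tfrac2\pi t+C^2\big(|p|-p^2/2\big)\le\tfrac2\pi t+\tfrac12\big(\tfrac\pi2-t\big)<1 .$$
This proves (13).

By (13), the unique best response to $X\delta+Yv$ is $\operatorname{sgn}(X)v$ if $\frac\pi2|X|>|Y|$, and is $\operatorname{sgn}(Y)\delta$ if $\frac\pi2|X|<|Y|$. By Lemma 3, this persists under small perturbations.

After the first expert phase,
$$\sqrt d\,w=(\sqrt d\,t)\,\delta+(\sqrt d\,b)\,v+o_P(1),$$
and the two coefficients converge in law to independent standard Gaussians $X$ and $Y$. The stated probabilities follow from $\Pr(|Y|<\frac\pi2|X|)=\frac2\pi\arctan\frac\pi2$. Finally, $W(\pm\delta)=\pm v$, whose unique best response is $\pm\delta$. So the swap is never left. ∎

**Proof of Theorem 3.** *Part 1.* By (1), it suffices to show that $\delta$ is a strict local maximum of $G$. Move $u$ away from $\delta$ along a great circle, with unit velocity $\dot u=\dot t\,n+\dot u_\perp$. At distance $\varepsilon$ we have $qn+\delta_\perp=-\sin\varepsilon\,\dot u$. By (4), $W_n=s^2+O(\varepsilon)$ and $W_\perp=O(\varepsilon)$. Hence (3) gives, uniformly in the direction,
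$$\dot G=2s^2\big(2q\dot t+\delta_\perp^\top\dot u_\perp\big)+O(\varepsilon^2)=-2s^2(1+\dot t^2)\sin\varepsilon+O(\varepsilon^2).$$
This is negative for small $\varepsilon>0$. The loss is positive because $\|W(\delta)\|\le|\tau|+s<\pi/2$.

*Part 2.* The flow conserves $\|v_1-v_2\|$. After rescaling time, it reads
$$\dot{\bar w}=\bar w^\star-\bar w,\qquad \dot w=W(u)-w,\qquad \dot u=\eta\nabla_u\Phi_w .$$
Here $\eta$ is a constant multiple of $\|v_1-v_2\|^{-2}$, so it converges in probability to a positive number. All estimates below are locally uniform in $\eta$. With probability tending to one, $\|w\|$ and $\|\bar w\|$ stay below a fixed constant. The trajectories we consider keep $|t|\le1$, where the loss is smooth.

Put $Z=w_\delta-b\mu$. By (3) and (4),
$$\begin{aligned}
\dot t&=\eta(Z+q\nu), & \dot w_\delta&=t+pc+qb-w_\delta,\\
\dot b&=\eta\big(2qZ+(1-b^2-q^2)\nu\big), & \dot w_v&=tc+bC-w_v,\\
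\dot\mu&=tb+cC-\mu+\eta\big(2\nu Z+q\|w_\perp\|^2\big),
\end{aligned}$$
where $q=(c-bS)/C$ and $\nu=(w_v-S\mu)/C$.

Let $N^2=t^2+\eta w_\delta^2+\mu^2$, and let $\Lambda>0$ solve $\Lambda^2+\Lambda=\eta$. For $c=0$, the linear part of the equations for $(t,\sqrt\eta\,w_\delta,\mu)$ is symmetric, with largest eigenvalue $\Lambda$. Therefore, for a constant $K$,
$$\dot N\le\big(\Lambda+K(|b|+|w_v|+N)\big)N+K|c|,\tag{14}$$
$$\dot b=\eta(1-b^2)w_v+O(N^2+|c|),\qquad \dot w_v=b-w_v+O(N^2+|c|).\tag{15}$$

*Leaving the initial region.* Put $P=b+\Lambda w_v$ and $Q=b-(1+\Lambda)w_v$. For a small constant $\kappa>0$, chosen last, consider the event that initially
$$|Q|<P,\qquad N+K_0/\sqrt d<\kappa P .$$
The initial vector $\sqrt d\,(t,b,w_v,w_\delta,\mu)$ converges in law to a nondegenerate Gaussian. The event describes a nonempty open set for this vector, so its probability is bounded away from zero.

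Fix a small $\varepsilon>0$. While $\max\{|Q|,N\}\le P\le\varepsilon$, equation (15) gives
$$\dot P=\Lambda P+O(P^2+|c|),\qquad \dot Q=-(1+\Lambda)Q+O(P^2+|c|).$$
So $\dot P\ge\Lambda P/2$, and $|Q|$ cannot reach $P$. Over this period, the time integrals satisfy $\int P\le2\varepsilon/\Lambda$ and $\int|c|/P\le2\kappa/\Lambda$. By (14),
$$(N/P)^{\textstyle\cdot}\le K'(P+|c|/P)(N/P)+K'|c|/P ,$$
so Grönwall's inequality gives $N/P=O(\kappa)$. The trajectory therefore reaches the compact segment $\Sigma=\{|Q|\le P=\varepsilon\}$ with $N=O(\kappa)$. On $\Sigma$ we have $0<b<1$ and $w_v\ge0$.

*Reaching the swap.* Consider (15) without its error terms, started on $\Sigma$. Then $w_v$ stays nonnegative, and $b$ increases to a positive limit. The variable $w_v$ has the same limit, which must therefore be $1$. By Dini's theorem, $b\to1$ uniformly over $\Sigma$.

On any fixed time interval, (14) keeps $N=O(\kappa)$, and the true pair $(b,w_v)$ stays within $O(\kappa)$ of this planar solution. For small $\kappa$, the router thus stays as close to $\delta$ as we wish, for as long as we wish. The linear equations for $w$ and $\bar w$ then bring the whole state arbitrarily close to the swap.

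*Staying there.* By part 1 with $c=0$, there is a closed ball around the swap on which $\mathcal L>1/7$, and on whose boundary $\mathcal L$ exceeds its central value by a fixed margin. Both properties persist for small $c$. Choose $\kappa$ so that the trajectory enters the ball with a loss below every boundary value. The loss never increases, so the trajectory never leaves the ball, and $\mathcal L>1/7$ at all times. ∎
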